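# Deconvolution of distribution functions from random sums: identifiability, sharp stability and rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of an arbitrary distribution function $F_X$ on the real line from that of $Y=X_1+\dots+X_N$. The $X_i$ are independent copies of $X$. The independent count $N$ is not identically zero and has a known law with an exponential moment. For $N\ge1$, this is an additive model of errors in variables with an unknown error law. We show that it is governed by the critical points of the generating function $\psi$ of $N$. If one of them lies in the open unit disc, some distinct targets produce the same $F_Y$. Otherwise, let $r\ge0$ be the largest multiplicity of a zero of $\psi'$ on the unit circle. Then $F_X$ is a Hölder continuous function of $F_Y$ in the uniform norm, uniformly over all distributions, and the best exponent is $3/(2r+3)$. The minimax risk in this norm, from $n$ observations, has order $n^{-1/2}$ if $r=0$. If $r\ge1$, it has order $n^{-3/(4r+4)}$ up to a logarithmic factor. Nothing is assumed about the target, and $\psi$ need not be injective.

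## 1 Introduction

Let $X$ be a real random variable with distribution function (d.f.) $F_X$ and characteristic function (c.f.) $\Phi_X$. In the additive model of errors in variables, one observes $Y=X+\varepsilon$ with an independent error $\varepsilon$, and seeks $F_X$. Most of the theory requires the law of $\varepsilon$ to be known; see, e.g., [8, 18]. In this article, the error consists of further copies of the target, as happens when measurements pile up or are pooled. Thus,

$$Y=X_1+\dots+X_N, \tag{1.1}$$

where the $X_i$ are independent copies of $X$ and $N$ is an independent count. If $N\ge1$, we recover the additive model with $\varepsilon=X_2+\dots+X_N$, whose law is as unknown as $F_X$. In terms of $p_k:=\mathbb P(N=k)$ and $\psi(w):=\sum_k p_kw^k$, the equation to be solved is

$$F_Y=\sum_{k=0}^\infty p_kF_X^{*k},\qquad\text{or equivalently}\qquad \Phi_Y=\psi(\Phi_X). \tag{1.2}$$

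Prokhorov and Ushakov [19] gave sufficient conditions for uniqueness and stability, with quantitative estimates, for fixed, thinned and random sums. Fixed $N$ leads to the model of grouped data, where densities have been estimated under the assumption that $\Phi_X$ has no zeros [9, 17]. Stability at the normal law is studied in [3]. For Poisson counts, the problem is called decompounding. Buchmann and Grübel [6] estimated the d.f. of positive summands through a series of convolution powers, and Bøgsted and Pitts [4] extended this to other counts. These results use exponentially weighted norms. In the Poisson case, the weight can be dropped for intensities below $\log2$. Coca [7] obtained a limit theorem in the unweighted norm for every Poisson intensity. He assumes a lattice part plus an absolutely continuous part with a logarithmic modulus of continuity, as well as a logarithmic moment.

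Our starting point is the work of Kaiser [14], who asks for deconvolution of arbitrary d.fs., with no density assumed. For a known error on $\mathbb N_0$, he expresses the solution through an inverse sequence $\gamma$. His Neumann series inverts the convolution operator when the error has an atom of mass above $\frac12$. He also stresses that convergence of transforms and convergence of d.fs. can behave quite differently. The derivative of (1.2) is convolution with a random sum whose count has weights $(k+1)p_{k+1}$. This suggests that the inverse sequence of these weights might decide whether (1.2) can be solved for *all* d.fs. We prove that it does.

Suppose that $N$ is not identically zero and has an exponential moment. If $\psi'$ vanishes in the open unit disc, the model is not identifiable (Theorem 4.2). Otherwise, let $r$ be the largest multiplicity of a zero of $\psi'$ on the unit circle, with $r=0$ if there is none. Then any two targets $X,X'$, with random sums $Y,Y'$, satisfy

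$$\|F_X-F_{X'}\|_\infty\le C\,\|F_Y-F_{Y'}\|_\infty^{3/(2r+3)}, \tag{1.3}$$

where $C$ depends on the law of $N$ only (Theorem 3.2). The exponent cannot be improved (Theorem 4.1). The minimax risk over all d.fs. has order $n^{-1/2}$ for $r=0$, and order $n^{-3/(4r+4)}$ up to a logarithmic factor for $r\ge1$ (Theorem 5.1). In particular, within this class of counts, identifiability alone implies a uniform polynomial rate. To the best of our knowledge, neither the classification nor the exponents for $r\ge1$ have appeared before.

There are three obstacles. Firstly, uniformly close c.fs. need not have uniformly close d.fs. [10]. We show that this defect disappears for the convolution square of the difference. Secondly, $\psi$ may be far from injective, and the uniform distance of d.fs. controls c.fs. only on average. A solution could therefore change branches on a very short frequency interval. We exclude this by showing that a Fourier–Stieltjes transform cannot cross a gap too quickly. Thirdly, branches merge at the critical points on the circle. There we use the approximate periodicity of a c.f. whose modulus is close to one.

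Section 2 fixes the notation. Section 3 proves (1.3), Section 4 gives the converse statements, and Section 5 treats estimation. Three auxiliary inequalities are proved in the appendix.

## 2 Notation and preliminaries

All measures are finite complex Borel measures on $\mathbb R$, and a *law* is a probability measure. Convolution is written as a product, with unit $1=\delta_{\{0\}}$. For a measure $\alpha$, we denote the total variation norm by $\|\alpha\|$ and put

$$F_\alpha(\xi):=\alpha((-\infty,\xi]),\qquad |\alpha|_K:=\sup_\xi|F_\alpha(\xi)|,\qquad \Phi_\alpha(t):=\int e^{itx}\,\alpha(dx).$$

We constantly use $|\alpha\alpha'|_K\le|\alpha|_K\|\alpha'\|$. The Lebesgue measure of a set $E$ is $|E|$. The *maximal mean* of a function $v$, and of a set $E$, is

$$M(v):=\sup_{T>0}\frac1{2T}\int_{-T}^T|v(t)|\,dt,\qquad M(E):=M(\mathbf 1_E).$$

Lemma A.1 connects d.fs. and transforms through

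$$M(\Phi_\alpha^2)\le C\|\alpha\|\,|\alpha|_K,\qquad |\alpha^2|_K\le C\|\alpha\|\,M(\Phi_\alpha). \tag{2.1}$$

The following is in force throughout.

**Assumption 2.1.** The count $N$ takes values in $\mathbb N_0$, with $\mathbb P(N\ge1)>0$ and $\mathbb Es^N<\infty$ for some $s>1$.

Positive constants $c,C$ depend at most on the law of $N$, and may change from line to line unless they carry an index. A measure is *bounded* if its norm is at most $C$. A *bounded multiple* of $\alpha$ is the product of $\alpha$ and a bounded measure. If $h$ is a fixed function holomorphic near the closed unit disc, its Taylor series defines a measure $h(\mu)$, bounded uniformly over all laws $\mu$. If $X$ has law $\mu$, then $Y$ has law $\psi(\mu)$.

We call $N$ *regular* if $\psi'$ has no zero in the open unit disc. Suppose this for the rest of the section. Let $\Omega$ be the finite set of zeros of $\psi'$ on the unit circle, with multiplicities $r_\omega$. Note that $1\notin\Omega$. The *order* of $N$ is $r:=\max_\omega r_\omega$, with $r:=0$ if $\Omega$ is empty.

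The inverse sequence $\gamma$ of the weights $(k+1)p_{k+1}$, in the sense of [14, Lemma 3.3], has the generating function $p_1/\psi'$. By partial fractions, $\gamma$ is summable if and only if $r=0$. Otherwise, $r$ is the smallest positive integer with

$$|\gamma(k)|\le C(k+1)^{r-1}\qquad(k\in\mathbb N_0). \tag{2.2}$$

Define $q(w):=\prod_{\omega\in\Omega}(w-\omega)$, an empty product being one. If $r\ge1$, then $|q(w)|$ is comparable to the distance from $w$ to $\Omega$, for $|w|\le1$. We can write $\psi'(w)=h_0(w)\prod_\omega(w-\omega)^{r_\omega}$, where $h_0$ is holomorphic and free of zeros near the closed disc. Hence,

$$|\psi'(w)|\ge c|q(w)|^r\qquad(|w|\le1). \tag{2.3}$$

If $w$ moves by at most $c_0|q(w)|$, each factor of $\psi'$ changes by a relative amount of at most $Cc_0$. We can therefore fix $c_0>0$ such that, for $|w|\le1$ and $|y|\le c_0|q(w)|$,

$$|\psi'(w+y)-\psi'(w)|\le\tfrac12|\psi'(w)|,\qquad |\psi(w+y)-\psi(w)|\ge\tfrac12|y\psi'(w)|. \tag{2.4}$$

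Every c.f. $f$ equals one at the origin. Lemma A.3(a), applied to $[-T,T]$, thus yields

$$M(\{|f-\omega|\le\eta\})\le C\sqrt\eta\qquad(\omega\in\Omega,\ \eta>0). \tag{2.5}$$

To isolate these frequencies, we use the Neumann series

$$A_{\omega,\eta}(\mu):=\eta\,(\eta+1-\overline\omega\mu)^{-1}=\frac\eta{1+\eta}\sum_{k=0}^\infty\Big(\frac{\overline\omega\mu}{1+\eta}\Big)^k .$$

For laws $\mu,\nu$, we abbreviate $a:=A_{\omega,\eta}(\mu)$ and $b:=A_{\omega,\eta}(\nu)$. Both have norm at most one, and direct calculation gives

$$(1-\overline\omega\mu)a=\eta(1-a),\qquad(\mu-\nu)ab=\omega\eta(a-b),\qquad\eta\,\partial_\eta a=a(1-a). \tag{2.6}$$

Since $\Re(1-\overline\omega\Phi_\mu)\ge0$, we have

$$0<|\Phi_a|\le\min\{1,\eta/|\Phi_\mu-\omega|\},\qquad |\Phi_a|\ge\tfrac12\ \text{ where }|\Phi_\mu-\omega|\le\eta. \tag{2.7}$$

By (2.5), it follows that $M(\Phi_a)\le C\int_0^1\sqrt{\eta/s}\,ds$. Then (2.1) shows that

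$$|a^2|_K\le C\sqrt\eta. \tag{2.8}$$

## 3 Deconvolution with a regular count

Let $N$ be regular of order $r$, and let $\mu,\nu$ be arbitrary laws with c.fs. $f,g$. We write

$$\zeta:=\mu-\nu,\qquad z:=f-g,\qquad\chi:=\psi(\mu)-\psi(\nu).$$

With estimation in mind, we measure the size of $\chi$ in a slightly refined way.

**Assumption 3.1.** For some $0<\delta\le1$ and $\eta_0:=\delta^{1/(r+1)}$, we have

$$|\chi|_K\le\delta,\qquad|\chi a^2b^2|_K\le\delta\sqrt\eta\qquad(\omega\in\Omega,\ \eta_0\le\eta\le2).$$

The function $\psi-\psi(\omega)$ has a zero of order $r_\omega+1\ge2$ at $\omega$. By (2.6), we get $\|\chi(ab)^{r_\omega+1}\|\le C\eta^{r_\omega+1}$. The first inequality in (2.1) now gives, for $\eta_0\le\eta\le2$,

$$M(\Phi_\chi^2)\le C\delta,\qquad M\big(\Phi_\chi^2\,\Phi_{ab}^{2r_\omega+2}\big)\le C\delta\eta^{r_\omega+3/2}. \tag{3.1}$$

### 3.1 The frequencies on a wrong branch

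Consider the set

$$E:=\{t\in\mathbb R:|z(t)|>c_0|q(f(t))|\}.$$

According to (2.3) and (2.4),

$$|\Phi_\chi|\ge\tfrac12|z\psi'(f)|\ge c|z|^{r+1}\qquad\text{outside }E. \tag{3.2}$$

On $E$, the values $f$ and $g$ may belong to different branches of $\psi^{-1}$, so that $\Phi_\chi$ gives no pointwise information. Nevertheless, $E$ is small.

**Lemma 3.1.** *Under Assumption 3.1, if $\delta$ is below a constant that depends only on the law of $N$, then*

$$M(E\cap\{|z|>s\})\le C\delta s^{-r-1/2}\quad(s>0),\qquad M(z^{2r+2})\le C\delta. \tag{3.3}$$

*Proof.* Let $\kappa>0$ be a small constant, to be fixed in the first two steps. Call $T>0$ *admissible* if the mean of $|z|$ over $[-T',T']$ is at most $\kappa$ for all $0<T'\le T$. Since $z(0)=0$, all small $T$ are admissible. Fix an admissible $T$.

*Step 1: a covering of $E$.* By (2.5), there is a constant $s_1>0$ with $M(\{|q(f)|\le s_1\})\le\frac18$. On the remainder of $E$, we have $|z|>c_0s_1$. Hence, if $\kappa\le c_0s_1/8$, the set $E$ fills at most a quarter of $[-T,T]$.

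We apply the Calderón–Zygmund procedure: bisect $[-T,T]$ repeatedly, and retain an interval as soon as $E$ fills more than a quarter of it. This yields non-overlapping closed intervals $I$ that cover almost all of $E\cap[-T,T]$ and satisfy

$$|I|\le T,\qquad\tfrac14|I|<|E\cap I|\le\tfrac12|I|.$$

Suppose first that $r=0$. Apply Lemma A.2 to $2c_0^{-2}(|z|^2-c_0^2)$. On a fixed proportion of each $I$, we obtain $c_0/\sqrt2\le|z|\le c_0$, and hence $|\Phi_\chi|\ge c$ by (3.2). In view of (3.1), the intervals have total length at most $CT\delta$. Since $|z|\le2$, this gives (3.5) below, and we continue with Step 4.

For $r\ge1$, define

$$\eta_I:=\min_{\omega\in\Omega}\ \max_{t\in I}\ \max\{|f(t)-\omega|,|g(t)-\omega|\}\in(0,2],$$

and let $\omega_I$ attain the minimum. On $I$, we have $|z|\le2\eta_I$.

*Step 2: the branch cannot change near a critical point.* We claim that there are constants $c_1>0$ and $C_1\ge1$ with

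$$|q(f)|\ge c_1\eta_I\ \text{ on }I\setminus E,\qquad\text{whenever }\eta_I\ge C_1\eta_0. \tag{3.4}$$

We first show that $|z|\ge c_2\eta_I$ on at least an eighth of $I$, for a suitable constant $c_2$. If not, then $|z|<c_2\eta_I$ on a subset of $E\cap I$ of measure at least $|I|/8$. At each point of this subset, by the definition of $E$, both $f$ and $g$ are within $Cc_2\eta_I$ of one element of $\Omega$. As $\Omega$ is finite, a single element serves on a fixed proportion of $I$. Lemma A.3(a) then gives $\eta_I\le Cc_2\eta_I$, which is false for small $c_2$. Notice that $c_2$ does not depend on $\kappa$.

Now suppose that $|q(f(t_0))|<c_1\eta_I$ for some $t_0\in I\setminus E$. Then $|z(t_0)|$, $1-|f(t_0)|$ and $1-|g(t_0)|$ are all at most $Cc_1\eta_I$. Lemma A.3(b), applied to $f$ and $g$ with $\omega_I$ and $\eta_I$, yields

$$|z(t)|\le|z(t-t_0)|+C\sqrt{c_1}\,\eta_I\qquad(t\in I).$$

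For small $c_1$, we infer that $|z|\ge c_2\eta_I/2$ on at least an eighth of $I-t_0$. This interval lies in $[-|I|,|I|]$, so admissibility forces $\eta_I\le32\kappa/c_2$.

Again by Lemma A.3(b), both $f$ and $g$ are within $4\eta_I$ of one on $I-t_0$. We fix $\kappa$ so small that this implies $|\Phi_\chi|\ge\frac12\psi'(1)|z|$ there. Then (3.1) shows that $\eta_I^2\le C\delta\le C\eta_0^2$. For large $C_1$, this contradicts $\eta_I\ge C_1\eta_0$, and (3.4) follows.

*Step 3: the total length of the intervals.* Fix $\omega\in\Omega$ and $\eta\in\{2,1,\frac12,\dots\}$. Consider the intervals with $\omega_I=\omega$, $\eta/2<\eta_I\le\eta$ and $\eta_I\ge C_1\eta_0$. By (2.6), the function

$$v:=\eta^{-2}|\Phi_{ab}|^2\big(|z|^2-c_0^2|q(f)|^2\big)$$

is the transform of a bounded measure, and $\{v>0\}=E$. Put $c_3:=c_0^2c_1^2/128$. Lemma A.2, applied to $v/c_3$, shows that $-c_3\le v\le0$ on a fixed proportion of each interval.

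These points lie outside $E$, and $|\Phi_{ab}|\ge\frac14$ there by (2.7). From (3.4), we get

$$|z|^2\ge\tfrac14c_0^2c_1^2\eta^2-16c_3\eta^2\ge c\eta^2 .$$

Moreover, $|f-\omega|\le\eta$ and $|q(f)|\ge c_1\eta/2$. Hence $|f-\omega|\ge c\eta$, while every other factor of $q(f)$ has modulus at least $c$. So $|\psi'(f)|\ge c\eta^{r_\omega}$, and (3.2) gives $|\Phi_\chi|\ge c\eta^{r_\omega+1}$. Comparison with (3.1) bounds the total length of these intervals by $CT\delta\eta^{-r_\omega-1/2}\le CT\delta\eta^{-r-1/2}$.

By (2.5), the intervals with $\eta_I<C_1\eta_0$ have total length at most $CT\sqrt{\eta_0}=CT\delta\eta_0^{-r-1/2}$. Only intervals with $\eta_I>s/2$ can meet $\{|z|>s\}$. Summing over $\omega$ and $\eta$, we arrive at

$$|E\cap\{|z|>s\}\cap[-T,T]|\le CT\delta s^{-r-1/2}\qquad(s>0). \tag{3.5}$$

*Step 4: every $T$ is admissible.* Use (3.1) and (3.2) outside $E$, and integrate (3.5) over $0<s\le2$ on $E$. It follows that the mean of $|z|^{2r+2}$ over $[-T,T]$ is at most $C\delta$. For small $\delta$, the mean of $|z|$ is therefore at most $\kappa/2$. By continuity in $T$, the admissible values cannot have a finite supremum. This proves (3.3). ∎

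### 3.2 The return to distribution functions

By (2.1), bounds on maximal means control the d.fs. of high convolution powers. We remove the lower powers by algebra.

**Theorem 3.1 (stability I).** *Let $N$ be regular of order $r$. Under Assumption 3.1, we have $|\mu-\nu|_K\le C\delta$ if $r=0$, and $|\mu-\nu|_K\le C\delta^{3/(2r+2)}$ if $r\ge1$.*

*Proof.* Since $|\zeta|_K\le1$, we may suppose that $\delta$ is small enough for Lemma 3.1. Taylor's formula reads

$$\chi=\zeta(D-\zeta H),\qquad D:=\psi'(\mu),\qquad H:=\int_0^1(1-s)\,\psi''((1-s)\mu+s\nu)\,ds, \tag{3.6}$$

with bounded $D$ and $H$.

If $r=0$, then (2.1) and (3.3) give $|\zeta^4|_K\le C\delta$. Moreover, $\zeta D^3-\zeta^4H^3$ is a bounded multiple of $\chi$, and $D$ has the bounded inverse $(1/\psi')(\mu)$. Thus $|\zeta|_K\le C\delta$.

From now on, let $r\ge1$ and $m:=2r+2$. Fix $\omega\in\Omega$ and $\eta_0\le\eta\le1$, and put $\Lambda:=\delta\eta^{-r-1/2}$. We first verify that

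$$|(a-b)^{2m}|_K\le C\Lambda. \tag{3.7}$$

By (2.1), it suffices to show that $M(\Phi_{a-b}^m)\le C\Lambda$. From (2.6), we have $|\Phi_{a-b}|=|z\Phi_{ab}|/\eta\le\min\{2,|z|/\eta\}$. We distinguish three sets of frequencies.

- On $E$, the first bound in (3.3) gives a contribution of at most $C\delta\int_0^2s^{m-1}(s\eta)^{-r-1/2}ds\le C\Lambda$.
- Outside $E$, where $f$ lies in a fixed small neighbourhood of $\omega$, we have $|\psi'(f)|\ge c|z|^{r_\omega}$. By (3.2), it follows that $|\Phi_{a-b}|^m\le C\eta^{-2r_\omega-2}|\Phi_\chi|^2|\Phi_{ab}|^{2r_\omega+2}$, and (3.1) applies.
- Where $f$ lies outside that neighbourhood, $|\Phi_a|\le C\eta$. So $|\Phi_{a-b}|\le C|z|$, and the second bound in (3.3) applies.

This proves (3.7).

Next, write $\psi'(w)=(1-\overline\omega w)^{r_\omega}h_\omega(w)$, and rescale the two terms in (3.6) to

$$D_1:=D(ab/\eta)^{r_\omega}=((1-a)b)^{r_\omega}h_\omega(\mu),$$
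$$H_1:=\zeta H(ab/\eta)^{r_\omega}=\omega(a-b)H(ab/\eta)^{r_\omega-1}.$$

The function $\psi''$ has a zero of order $r_\omega-1$ at $\omega$, and $\|((1-s)\mu+s\nu-\omega)ab\|\le2\eta$. Hence $H_1$ is a bounded multiple of $a-b$. Since $\|\zeta ab\|\le2\eta$, we get $|\zeta abH_1^{2m}|_K\le C\eta\Lambda$ from (3.7). Furthermore, by Assumption 3.1,

$$|\zeta ab(D_1-H_1)|_K=\eta^{-r_\omega}|\chi(ab)^{r_\omega+1}|_K\le\eta\Lambda .$$

As $D_1^{2m}-H_1^{2m}$ is a bounded multiple of $D_1-H_1$, we conclude that

$$|\zeta abD_1^{2m}|_K\le C\eta\Lambda. \tag{3.8}$$

Put $\zeta_\omega:=\zeta h_\omega(\mu)^{2m}$ and $\ell:=2mr+1$. By (3.8) and (3.7), respectively, the d.fs. of $\zeta_\omega(ab)^\ell(1-a)^\ell$ and $\zeta_\omega(ab)^\ell(a-b)^\ell$ are bounded by $C\eta\Lambda$. Expanding the $2\ell$-th power of $1-ab=(1+a)(1-a)+a(a-b)$, we obtain

$$|\zeta_\omega(ab)^\ell(1-ab)^{2\ell}|_K\le C\delta\eta^{1/2-r}\qquad(\eta_0\le\eta\le1). \tag{3.9}$$

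It remains to add up the scales. Let $\pi$ be the polynomial with $\pi(0)=0$ and $\pi(1)=1$ whose derivative is proportional to $s^\ell(1-s)^{2\ell}$. According to (2.6),

$$\zeta_\omega=\zeta_\omega\pi(ab)\big|_{\eta=\eta_0}+\int_{\eta_0}^1\zeta_\omega\,\pi'(ab)\,ab\,(2-a-b)\,\frac{d\eta}\eta+\zeta_\omega(1-\pi(ab))\big|_{\eta=1}.$$

The first term is a bounded multiple of $(\zeta ab)a^2$, so it contributes at most $C\eta_0^{3/2}$, by (2.6) and (2.8). By (3.9), the integral contributes at most $C\delta\eta_0^{1/2-r}=C\eta_0^{3/2}$. At $\eta=1$, the measure $ab$ has a bounded inverse. Since $(1-s)^{2\ell}$ divides $1-\pi(s)$, the last term contributes at most $C\delta$, again by (3.9). Altogether, $|\zeta_\omega|_K\le C\eta_0^{3/2}$.

Finally, the polynomials $(h_\omega/h_0)^{2m}$, $\omega\in\Omega$, have no common zero. Hence $1=\sum_\omega B_\omega h_\omega^{2m}$, with functions $B_\omega$ holomorphic near the closed disc. Thus $\zeta=\sum_\omega B_\omega(\mu)\zeta_\omega$, which finishes the proof. ∎

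The inequality announced in the introduction is now immediate.

**Theorem 3.2 (stability II).** *Let $N$ satisfy Assumption 2.1 and be regular of order $r$. Then, for all laws $\mu,\nu$,*

$$|\mu-\nu|_K\le C\,|\psi(\mu)-\psi(\nu)|_K^{3/(2r+3)}.$$

*Proof.* Let $|\chi|_K\le\Delta$, where $0<\Delta\le1$. If $r=0$, apply Theorem 3.1 with $\delta:=\Delta$. If $r\ge1$, take $\delta:=\Delta^{(2r+2)/(2r+3)}$. Then $\Delta=\delta\sqrt{\eta_0}$, so Assumption 3.1 holds. In both cases, $|\zeta|_K\le C\Delta^{3/(2r+3)}$. Now let $\Delta$ decrease to $|\chi|_K$. ∎

## 4 The limits of deconvolution

Our counterexamples use a probability density $k$ with $k(x)\ge c/(1+x^2)$ whose Fourier transform vanishes outside $[-1,1]$. One may take a multiple of $x^{-2}\sin^2(x/2)+(x-\pi)^{-2}\cos^2(x/2)$. We write $k_h(x):=hk(hx)$.

If $N$ is regular of order $r\ge1$, choose $\omega=e^{i\theta}\in\Omega$ with $r_\omega=r$ and $0<\theta<2\pi$. Let $\mu_0$ be the law with mean zero on the two points $\theta$ and $\theta-2\pi$. Its c.f. satisfies $f_0(1+s)=\omega f_0(s)$, and therefore

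$$|f_0(t)-\omega|\le C\eta\qquad(|t-1|\le\sqrt\eta). \tag{4.1}$$

This tangency explains the number $3$ in our exponents. A discrepancy of height $\eta$ on a frequency interval of length $\sqrt\eta$ changes the d.f. by about $\eta^{3/2}$.

**Theorem 4.1 (sharpness).** *Let $N$ satisfy Assumption 2.1 and be regular of order $r$. For each $0<\Delta\le1$, there are laws $\mu,\nu$ with $|\psi(\mu)-\psi(\nu)|_K\le\Delta$ and $|\mu-\nu|_K\ge c\Delta^{3/(2r+3)}$.*

*Proof.* For $r=0$, take $\mu:=\delta_{\{0\}}$ and $\nu:=(1-s)\delta_{\{0\}}+s\delta_{\{1\}}$, with $s:=\Delta/(1+\mathbb EN)$.

For $r\ge1$, let $h:=\sqrt\eta\le\frac14$ and

$$\mu:=(1-\eta)\mu_0+\eta k_h(x)\,dx,\qquad\nu:=\mu+\eta k_h(x)\cos x\,dx .$$

The masses of $(0,1]$ differ by at least $c\eta h$, so $|\mu-\nu|_K\ge c\eta^{3/2}$. The c.fs. agree unless $||t|-1|\le h$. For $|t-1|\le h$, both are within $C\eta$ of $\omega$, by (4.1). Hence $\chi:=\psi(\mu)-\psi(\nu)$ satisfies $|\Phi_\chi|\le C\eta^{r+1}$ there, and by symmetry near $-1$. Fourier inversion gives

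$$|\chi|_K\le\frac1{2\pi}\int\frac{|\Phi_\chi(t)|}{|t|}\,dt\le C\eta^{r+3/2}.$$

Choose $\eta:=c\Delta^{2/(2r+3)}$ with small $c$. ∎

**Theorem 4.2 (failure of identifiability).** *Let $N$ satisfy Assumption 2.1. If $N$ is not regular, there are laws $\mu\ne\nu$ with $\psi(\mu)=\psi(\nu)$.*

*Proof.* Let $\psi'(w_0)=0$, with $w_0=|w_0|e^{i\theta}$ and $|w_0|<1$. Near zero, $\psi(w_0+y)=\psi(w_0)+\sigma(y)^j$, where $j\ge2$ and $\sigma$ is conformal with $\sigma(0)=0$. The holomorphic map $\iota:=\sigma^{-1}(e^{2\pi i/j}\sigma)$ fixes only the origin, and $\psi(w_0+\iota(y))=\psi(w_0+y)$.

We next construct a c.f. that equals $w_0$ on an interval. Whenever we add a function supported in $(0,\infty)$ to a c.f., we also add its conjugate reflection. The measure then stays real, with total mass one.

For $h<\frac12$, the law $|w_0|\delta_{\{\theta\}}+(1-|w_0|)k_h(x)dx$ has the c.f. $w_0e^{i\theta(t-1)}$ on $|t-1|\le h$. Let $\vartheta$ be the smooth cutoff from the appendix, and add

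$$\vartheta((t-1)/h)\,w_0\,(1-e^{i\theta(t-1)}).$$

As a function of $(t-1)/h$, this has $C^2$-norm $O(h)$. Its inverse transform is therefore bounded by $Chk_h$. For small $h$, we obtain a law whose c.f. equals $w_0$ on $J:=[1-h/2,1+h/2]$ and whose absolutely continuous part has density at least $c/(1+x^2)$.

Finally, let $y\not\equiv0$ be a smooth function supported in $J$. Add either $sy$ or $\iota(sy)$ to this c.f. The density changes by $O(s)/(1+x^2)$, so for small $s>0$ we get two distinct laws. Their images under $\psi$ coincide. ∎

## 5 Estimation from a sample

Let $Y_1,\dots,Y_n$ be independent with law $\psi(\mu)$, and let $P_n$ be their empirical measure. The minimax risk is

$$\mathcal R_n:=\inf_{\widehat F}\ \sup_\mu\ \mathbb E\|\widehat F-F_\mu\|_\infty ,$$

where $\mu$ ranges over all laws and $\widehat F$ over all universally measurable estimators.

**Theorem 5.1 (minimax rates).** *Let $N$ satisfy Assumption 2.1, and let $n\ge2$.*

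1. *If $N$ is not regular, then $\mathcal R_n\ge c$.*
2. *If $N$ is regular of order $0$, then $cn^{-1/2}\le\mathcal R_n\le Cn^{-1/2}$.*
3. *If $N$ is regular of order $r\ge1$, then $cn^{-3/(4r+4)}\le\mathcal R_n\le C(n^{-1}\log n)^{3/(4r+4)}$.*

For $r\ge1$, Theorem 3.2 alone would only give the exponent $3/(4r+6)$. We gain by requiring each candidate law to fit the data especially well at its own critical frequencies.

*Proof of the upper bounds.* For a law $\nu$, define

$$\Delta_n(\nu):=\max\Big\{|P_n-\psi(\nu)|_K,\ \max_{\omega,\eta}\eta^{-1/2}\big|(P_n-\psi(\nu))A_{\omega,\eta}(\nu)^2\big|_K\Big\}.$$

Here $\omega\in\Omega$, and $\eta$ runs through the powers of two in $[1/n,2]$. For $r=0$, the second entry is omitted. Choose a law $\widehat\mu$ with $\Delta_n(\widehat\mu)\le\inf_\nu\Delta_n(\nu)+1/n$. Since $\Delta_n$ is jointly Borel in the data and $\nu$, this choice can be made universally measurable [2, Proposition 7.50].

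Take $\nu:=\widehat\mu$ and $\delta:=4\Delta_n(\mu)+2/n$. Split $\chi$ into $\psi(\mu)-P_n$ and $P_n-\psi(\nu)$, and use $\|a\|,\|b\|\le1$. This gives $|\chi|_K\le\delta/2$, and $|\chi a^2b^2|_K\le\frac12\delta\sqrt\eta$ for the above values of $\eta$. For $\eta'\le\eta$, we have

$$A_{\omega,\eta'}=A_{\omega,\eta}\big(\eta'/\eta+(1-\eta'/\eta)A_{\omega,\eta'}\big),$$

so $|\chi a^2b^2|_K$ is non-decreasing in $\eta$. If $\delta\le1$, then $\eta_0\ge\delta\ge1/n$, and Assumption 3.1 follows. The conclusion of Theorem 3.1 is trivial for $\delta>1$, and thus always holds. By Jensen's inequality, it remains to bound $\mathbb E\Delta_n(\mu)$.

The Dvoretzky–Kiefer–Wolfowitz inequality [16] gives $\mathbb E|P_n-\psi(\mu)|_K\le Cn^{-1/2}$, which settles $r=0$.

For $r\ge1$, use (A.1) to replace each $a^2$ by a measure $\alpha_0$ with at most $n$ atoms and $|a^2-\alpha_0|_K\le1/n$. This changes $\Delta_n(\mu)$ by at most $2n^{-1/2}$. By (2.8), the functions $\eta^{-1/2}F_{\alpha_0}(\xi-\cdot)$ are bounded by $C$. As $(\omega,\eta,\xi)$ varies, they take at most $J:=Cn^3$ different vectors of values on any $n$ points. For a class with these two properties, symmetrisation and Hoeffding's inequality bound the expected maximal deviation of the empirical means by $C\sqrt{\log(2J)/n}$ [20, §§2.2–2.3]. Hence $\mathbb E\Delta_n(\mu)\le C\sqrt{n^{-1}\log n}$. ∎

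*Proof of the lower bounds.* We use Le Cam's two-point method. If the Kullback–Leibler divergence of $\psi(\nu)$ from $\psi(\mu)$ is at most $1/(2n)$, then Pinsker's inequality implies $\mathcal R_n\ge\frac14|\mu-\nu|_K$.

Part 1 thus follows from Theorem 4.2. For part 2, take Bernoulli laws with parameters $\frac12$ and $\frac12+s$. Since $Y$ is a function of $(N,X_1,\dots,X_N)$, the divergence is at most $Cs^2\,\mathbb EN$, and we choose $s:=cn^{-1/2}$.

For part 3, let $\omega$ and $\mu_0$ be as in (4.1). Both laws will be random sums of copies of $\mu_0$, arranged so that the observable difference falls mainly on two likely values of the total count.

*Step 1: the perturbation.* Since $\sum_jjp_j\omega^j=0$, there are indices $j_1,j_2$ with $p_{j_1},p_{j_2}>0$ such that $S(w):=w^{j_1}-w^{j_2}$ does not vanish at $\omega$. For small $\eta>0$ and a small constant $c_*$, put

$$\lambda:=1-\eta,\qquad\rho:=1+\eta/2,\qquad\tau:=c_*\eta^{r+1}.$$

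For $|w|\le\rho$, the point $v:=\lambda w$ satisfies $|v|\le1-\eta/2$, so $|q(v)|\ge c\eta$. By (2.3), the function $G_1(w):=\tau S(w)/\psi'(v)$ satisfies $|G_1|\le c_0|q(v)|/8$ if $c_*$ is small. According to (2.4), the map

$$y\mapsto G_1(w)+y-\frac{\psi(v+y)-\psi(v)}{\psi'(v)}$$

is a contraction of the disc $|y|\le2|G_1(w)|$, with factor $\frac12$. Iteration from zero converges uniformly to a function $G$ with

$$\psi(v+G(w))-\psi(v)=\tau S(w),\qquad\tfrac23|G_1|\le|G|\le2|G_1|. \tag{5.1}$$

It is holomorphic for $|w|<\rho$, is continuous up to the boundary, has real Taylor coefficients, and satisfies $G(1)=0$.

By (2.4) and Cauchy's estimate,

$$|\psi''(v+y)|\le C|\psi'(v)|/|q(v)|\qquad(|y|\le c_0|q(v)|/2). \tag{5.2}$$

Hence $|G-G_1|\le C\tau^2|q(v)|^{-2r-1}$, whose mean over $|w|=\rho$ is at most $C\tau^2\eta^{-2r}$. The $j$-th Taylor coefficient of $G-G_1$ thus has modulus at most $Cc_*^2\eta^2\rho^{-j}$. By (2.2), that of $G_1$ has modulus at most $C\tau(j+1)^{r-1}\lambda^j\le Cc_*\eta^2\rho^{-j}$.

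The geometric generating function $K(w):=(\rho-1)/(\rho-w)$ has $j$-th coefficient at least $\frac13\eta\rho^{-j}$. We fix $c_*$ so small that the coefficients of $G$ are dominated in modulus by those of $\eta K$. Then $\phi(w):=\lambda w+\eta K(w)$ and $\phi+G$ are probability generating functions. Define

$$\mu:=\phi(\mu_0),\qquad\nu:=(\phi+G)(\mu_0).$$

*Step 2: the distance of the targets.* We have $\|\mu-\nu\|\le\eta$. For $|t-1|\le\sqrt\eta$, relations (4.1) and (5.1) give $|G(f_0(t))|\ge c\tau\eta^{-r}\ge c\eta$. So $M(\Phi_{\mu-\nu}^2)\ge c\eta^{5/2}$, and (2.1) yields $|\mu-\nu|_K\ge c\eta^{3/2}$.

*Step 3: the divergence of the observations.* For $|w|\le\sqrt\rho$, we have $|K(w)|\le2$. Outside a fixed small neighbourhood of one, we even have $|K(w)|\le C\eta$. Therefore $|K(w)|\le C|q(v)|$. By (5.1), the remainder

$$R:=\psi(\phi+G)-\psi(\phi)-\tau S$$

is the mixed second difference of $\psi$ at $v$, with increments $\eta K$ and $G$. For small $\eta$, (5.2) applies and gives $|R|\le C\eta|G\psi'(v)|\le C\eta\tau$. Parseval's identity on $|w|=\sqrt\rho$ shows that its coefficients satisfy $\sum_jR_j^2\rho^j\le C\eta^2\tau^2$.

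The coefficients $Q_j$ of $\psi\circ\phi$ satisfy $Q_j\ge p_j\lambda^j$ and $Q_j\ge\frac13p_1\eta^2\rho^{-j}$, where $p_1=\psi'(0)>0$. With $S_j$ denoting the coefficients of $S$, it follows that

$$\sum_j\frac{(\tau S_j+R_j)^2}{Q_j}\le C\tau^2 .$$

The left side is the chi-square divergence between the coefficient sequences of $\psi\circ(\phi+G)$ and $\psi\circ\phi$. The laws $\psi(\nu)$ and $\psi(\mu)$ are mixtures of the powers $\mu_0^j$ with these weights. Their Kullback–Leibler divergence is therefore at most $C\eta^{2r+2}$. The choice $\eta:=cn^{-1/(2r+2)}$ completes the proof. ∎

**Example 5.1.** In each case below, it suffices to locate the zeros of $\psi'$. Rates for $r\ge1$ are meant up to the logarithmic factor.

1. *Poisson pile-up.* Let $Y=X+\varepsilon$, where $\varepsilon$ is the sum of a Poisson($\lambda$) number of copies of $X$. Then $\psi'(w)=(1+\lambda w)e^{\lambda(w-1)}$. For $\lambda<1$, deconvolution is Lipschitz continuous and the rate is $n^{-1/2}$. For $\lambda=1$, the Hölder exponent is $\frac35$ and the rate is $n^{-3/8}$. For $\lambda>1$, the model is not identifiable.
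2. *An occasional second copy.* Let $\varepsilon$ be a copy of $X$ with probability $p$, and zero otherwise. Then $\psi'(w)=1-p+2pw$, and the same three cases occur with the threshold $p=\frac13$.
3. *Grouped data with an atom.* Let $Y$ be the sum of $k\ge2$ copies of a variable that vanishes with probability at least $s$, where $0\le s<1$. This corresponds to $\psi(w)=(s+(1-s)w)^k$. Deconvolution is Lipschitz continuous for $s>\frac12$, and identifiability fails for $s<\frac12$. At $s=\frac12$, the threshold met in [14, §5], the Hölder exponent is $3/(2k+1)$ and the rate is $n^{-3/(4k)}$.
4. *Classical counts.* Every Poisson, negative binomial and logarithmic count has order zero, also after conditioning on $N\ge1$. This includes parameters for which $\psi$ is not injective on the disc.

## 6 Conclusion and future work

For counts with an exponential moment, the critical points of $\psi$ determine whether an arbitrary d.f. can be recovered from a random sum, and with which Hölder exponent. Theorem 3.2 is deterministic, so it can be combined with any uniform approximation of $F_Y$, including one from dependent or contaminated data. Applied to linear projections, it also holds in $\mathbb R^d$ for the uniform distance over half-spaces, with the same constant.

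Several questions remain. We have not removed the logarithm in Theorem 5.1(3), and we expect that it is superfluous. Counts with heavy tails are not covered. The constants in our proofs are large, and we have not studied how to compute the estimator of Section 5 efficiently.

## Appendix A: Inequalities for Fourier–Stieltjes transforms

Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

We begin with a discretisation. For each measure $\alpha$ and $s>0$, there is a purely atomic measure $\alpha_0$ with

$$\text{at most }\|\alpha\|/s\text{ atoms},\qquad\|\alpha_0\|\le\|\alpha\|,\qquad|\alpha-\alpha_0|_K\le s. \tag{A.1}$$

Indeed, for integers $1\le j<\|\alpha\|/s$, let $y_j$ be the first point at which the d.f. of the total variation of $\alpha$ reaches $js$. With $y_0:=-\infty$, take $\alpha_0:=\sum_j\alpha((y_{j-1},y_j])\delta_{\{y_j\}}$.

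The second inequality below fails for $\alpha$ in place of $\alpha^2$, by Dyson's example [10]. Its proof treats $F_{\alpha^2}(\xi)$ as a signed area, a viewpoint suggested by the degree theory of Brezis and Nirenberg [5]. Uniform bounds for convolutions without moment assumptions are also a central theme of [1].

**Lemma A.1 (convolution squares).** *For every measure $\alpha$, with an absolute constant $C$,*

$$M(\Phi_\alpha^2)\le C\|\alpha\|\,|\alpha|_K,\qquad|\alpha^2|_K\le C\|\alpha\|\,M(\Phi_\alpha).$$

*Proof.* The function $x\mapsto\alpha((x,x+h])$ has $L^1$-norm at most $h\|\alpha\|$ and is bounded by $2|\alpha|_K$. For $|t|\le1/h$, its Fourier transform has modulus at least $h|\Phi_\alpha(t)|/2$. Plancherel's identity gives the first inequality.

For the second, call $\varphi\in C^2(\mathbb R)$ a *bump* if it vanishes outside an interval of some length $l$ and $|\varphi''|\le l^{-2}$. Then $\|\varphi'\|_1\le1$, and its Fourier transform is bounded by $\min\{l,1/(lt^2)\}$. Let $B(\alpha)$ be the supremum of $|\int\varphi\,d\alpha|$ over all bumps. Integration by parts and Fourier inversion give, respectively,

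$$B(\alpha)\le|\alpha|_K,\qquad B(\alpha)\le CM(\Phi_\alpha). \tag{A.2}$$

Dilating $\vartheta$ shows that the total mass and every atom of $\alpha$ have modulus at most $CB(\alpha)$. We claim that

$$|\alpha^2|_K\le CJ\,B(\alpha)^2\qquad\text{if $\alpha$ consists of $J$ atoms.} \tag{A.3}$$

Fix $\xi$, and let $\alpha'$ be the image of $\alpha$ under $y\mapsto\xi-y$. Then $B(\alpha')=B(\alpha)$, and

$$2F_{\alpha^2}(\xi)=\iint\big(1+\mathbf 1_{\{y=y'\}}+\operatorname{sgn}(y'-y)\big)\,\alpha(dy)\,\alpha'(dy').$$

The first two terms obey the bound in (A.3). For the third, put $\vartheta_{x,h}(y):=\vartheta((y-x)/h)$. By translation and scaling, there is a constant $C_\vartheta\in(0,\infty)$ with

$$\operatorname{sgn}(y'-y)=C_\vartheta\int_0^\infty\!\!\int_{\mathbb R}(y'-y)\,\vartheta_{x,h}(y)\,\vartheta_{x,h}(y')\,dx\,\frac{dh}{h^3}.$$

Let $Z$ be the union of the supports of $\alpha$ and $\alpha'$. Let $d=d(x,h)$ be the diameter of $Z\cap[x-h,x+h]$, taken as zero if this set is empty. If $d=0$, the integrand vanishes on $Z\times Z$. Otherwise, let $y_*$ be the midpoint between the extreme points of that set. On $Z$, the function $(y-y_*)\vartheta_{x,h}(y)$ is unchanged by multiplication with $\vartheta_{y_*,d}$. Since $d\le2h$, the product is $Cd$ times a bump. Writing $y'-y=(y'-y_*)-(y-y_*)$, we get

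$$\Big|\iint(y'-y)\,\vartheta_{x,h}(y)\,\vartheta_{x,h}(y')\,\alpha(dy)\,\alpha'(dy')\Big|\le C\,d(x,h)\,B(\alpha)^2 .$$

Now $d(x,h)$ is the total length of the gaps between consecutive points of $Z$ that lie in $[x-h,x+h]$. A gap of length $l$ contributes

$$l\int_{l/2}^\infty(2h-l)\,\frac{dh}{h^3}=2$$

to $\iint d(x,h)\,dx\,dh/h^3$. There are fewer than $2J$ gaps, so (A.3) follows.

For general $\alpha\ne0$, apply (A.1) with $s:=M(\Phi_\alpha)$. By (A.2), we have $B(\alpha_0)\le Cs$. Hence (A.3) gives $|\alpha_0^2|_K\le Cs\|\alpha\|$, while $|\alpha^2-\alpha_0^2|_K\le2s\|\alpha\|$. ∎

The next lemma is related to lower bounds for the Fourier algebra norm of indicator functions, as in [11]. A subadditive measure of boundary size is used in a similar way in [15].

**Lemma A.2 (crossing a gap).** *For each $L\ge1$, there is $c_L>0$ with the following property. Let $v=\Phi_\alpha$ be real-valued, with $\|\alpha\|\le L$. If $\{v>0\}$ fills between a quarter and a half of a bounded interval $I$, then $|I\cap\{-1\le v\le0\}|\ge c_L|I|$.*

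*Proof.* An affine change of variable preserves the norm, so let $I=[0,1]$. Denote the measure in question by $\beta$, and define

$$U:=\mathbf 1_{\{v>0\}},\qquad d(h):=\int_0^{1-h}|U(s+h)-U(s)|\,ds\qquad(0\le h\le1).$$

The function $d$ is continuous and subadditive, with $d(0)=0$ and $\int_0^1d\ge\frac3{16}$. Hence it reaches $\frac3{32}$ on $[0,\frac12]$. Let $Q:=\lceil16L\rceil$. For $j\ge1$, let $h_j\le\frac12$ be the first point at which $d$ equals $Q^{-j}$. Subadditivity implies $h_{j+1}\le h_j/Q$.

Fix $j$. On $[0,1-h_j]$, put $W(s):=U(s+h_j)-U(s)$ and $V(s):=v(s+h_j)-v(s)$. Divide this interval into equal pieces of length $l\in[h_{j+1}/2,h_{j+1}]$, and let $P$ be the operator that averages over each piece. Then

$$\|W\|_1=Q^{-j},\qquad\|W-PW\|_1\le\frac2l\int_0^l2d(h)\,dh\le4Q^{-j-1}.$$

We always have $WV\ge0$. Moreover, $WV\ge1$ if $W(s)\ne0$ and neither $s$ nor $s+h_j$ belongs to $\{-1\le v\le0\}$. Since $|V|\le2L$, it follows that

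$$Q^{-j}-2\beta\le\int WV=\int(W-PW)V+\int W\,PV\le\tfrac12Q^{-j}+Q^{-j}\|PV\|_\infty .$$

Whenever $\beta\le Q^{-j}/8$, we therefore have

$$\frac14\le\|PV\|_\infty\le\int\min\{2,h_j|y|\}\,\min\Big\{1,\frac4{h_{j+1}|y|}\Big\}\,|\alpha|(dy).$$

For fixed $y$, sum the integrand over $j$. The indices with $h_j|y|\le1$ contribute at most $2$, and those with $h_{j+1}|y|>1$ at most $16$. At most one index remains, and it contributes at most $2$. Thus no more than $80L$ indices satisfy $\beta\le Q^{-j}/8$, which shows that $\beta\ge Q^{-80L-1}/8$. ∎

Our last lemma rests on the classical subadditivity of $|1-f|^{1/2}$. Its use for the growth of level sets is familiar from work on concentration functions [12, 13].

**Lemma A.3 (values near the unit circle).** *Let $f$ be a c.f., $|\omega|=1$ and $\eta>0$.*

*(a) If $|f-\omega|\le\eta$ on a subset of a bounded interval $I$ with measure $\theta|I|>0$, then $|f-\omega|\le49\eta/\theta^2$ on all of $I$.*

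*(b) If $|f(t)-\omega|\le\eta$ and $|f(t_0)-\omega|\le\eta$, then*

$$|f(t-t_0)-1|\le4\eta,\qquad|f(t)-f(t_0)f(t-t_0)|^2\le8\eta\,(1-|f(t_0)|^2).$$

*Proof.* Let $U,V$ be random variables of modulus one. We have $1-UV=(1-U)+(1-V)-(1-U)(1-V)$ and $\mathbb E|1-U|^2\le2|1-\mathbb EU|$. The Cauchy–Schwarz inequality gives

$$|1-\mathbb EUV|^{1/2}\le|1-\mathbb EU|^{1/2}+|1-\mathbb EV|^{1/2}. \tag{A.4}$$

Let $X$ have c.f. $f$. The choice $U=\overline\omega e^{itX}$ and $V=\omega e^{-it_0X}$ proves the first inequality in (b). The second follows from the covariance bound $(1-|f(t_0)|^2)(1-|f(t-t_0)|^2)$ for its left side.

For (a), let $Z$ be the given subset and put $\lambda(s):=|1-f(s)|^{1/2}$. This function is continuous, even and subadditive. By (b), it is at most $2\sqrt\eta$ on $Z-Z$. Take $t\in I$ and $t_0\in Z$. For each integer $j\ge0$ with $3j\sqrt\eta\le\lambda(t-t_0)$, choose $s_j\in[0,|I|]$ with $\lambda(s_j)=3j\sqrt\eta$. Distinct indices satisfy $\lambda(s_j-s_{j'})\ge3\sqrt\eta$, so the sets $Z+s_j$ are disjoint. They lie in an interval of length $2|I|$, and hence there are at most $2/\theta$ of them. Thus $\lambda(t-t_0)\le6\sqrt\eta/\theta$. A final application of (A.4) gives $|f(t)-\omega|^{1/2}\le7\sqrt\eta/\theta$. ∎
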